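# Joint features for quantum kernels of any dimension, in subquadratic time at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum kernel machine on $M$ data points is governed by $M^2$ kernel values. For kernels built from reduced density matrices, Nakaji, Tezuka and Yamamoto replaced these values by inner products of classical feature vectors, at a cost exponential in the number of retained qubits. We remove the restriction on the dimension. Consider any positive semidefinite kernel, bounded by one, that a quantum circuit can estimate from copies of two states. From copies of $M$ unknown states, we compute vectors of dimension $O(\epsilon^{-2}\log M)$ whose inner products reproduce all $M^2$ kernel values to error $\epsilon$. The algorithm needs $\mathrm{poly}(\log M,1/\epsilon)$ copies of each state, in units of what one comparison consumes. Its total cost is that of $M^{3/2}\,\mathrm{poly}(\log M,1/\epsilon)$ comparisons. It uses no rank assumption and no quantum random access memory. The features are computed jointly for the given data set. The exponent $3/2$ is optimal among algorithms that treat the comparison circuit as a black box. The main step is to run $M$ Grover searches on the same few copies without destroying them.

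## I. Introduction

The quantum kernel method (QKM) represents data by quantum states, measures their pairwise similarities, and passes the result to a convex learning algorithm [1, 2]. It applies to both classical and quantum data, and on certain tasks it has a provable advantage under standard hardness assumptions [3]. Its cost is a serious obstacle [4, 5]. For $M$ data points there are about $M^2$ similarities, and the usual procedure spends fresh quantum states on each.

Nakaji, Tezuka and Yamamoto [6] addressed this scalability issue for kernels built from a reduced density matrix (RDM) [7]. Following the idea of random Fourier features [8], they constructed deterministic and random quantum features (DQF and RQF). These are classical vectors whose inner products approximate every entry of the Gram matrix. The cost is linear in $M$ but polynomial in the dimension $N_{\mathbf q}$ of the RDM, so only a few qubits can be retained. They also proposed the existence of such features as a criterion for designing new kernels.

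Which kernels meet this criterion, and at what cost? If each state is measured separately, exponentially many copies are unavoidable in general [9]. If states are compared pair by pair, the cost is quadratic in $M$.

We show that a joint measurement avoids both costs. Every bounded positive semidefinite kernel with an efficient comparison circuit has short features on any data set. At fixed accuracy they can be computed from polylogarithmically many copies of each state, with $M^{3/2}\,\mathrm{polylog}\,M$ comparisons' worth of gates (Theorem 1). This count includes all data movement and classical processing. For black-box comparison circuits, the exponent is optimal (Theorem 4). To our knowledge, no subquadratic algorithm with cost polynomial in the number of qubits was known even for the overlaps of $M$ unknown pure states.

The closest earlier work is on shadow tomography [10]. Applied to the product of all $M$ states, the dimension-free results [11, 12] already imply that polylogarithmically many copies suffice, and Ref. [13] gives a polynomial-time form of shadow tomography. The new part of Theorem 1 is therefore the running time, which is smaller than the number of observables being estimated. The fast quantum OR lemma [14] can locate one badly predicted entry in about $M$ steps, but there may be $M/2$ unrelated entries to locate. For a classical matrix queried in superposition, an $M^{3/2}$ query bound can be obtained by combining mistake bounds [15] with the method of Refs. [16, 17]. That argument counts only queries and assumes that they do not disturb the input.

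Section II fixes the model and reviews the existing approaches. Section III defines the class of kernels. Section IV presents the features, the search procedure behind them, and the lower bound. Section V discusses the limitations. The proofs are in the appendices.

## II. Conventional QKM

### A. Preliminary

The data are unknown $n$-qubit states $\rho_1,\dots,\rho_M$, possibly mixed, with $M\ge2$. We receive independent copies of them and have no access to preparation circuits. For classical data, $\rho_i=\rho(\mathbf x_i)$.

The Gram matrix $Q$ is real symmetric and positive semidefinite, with $Q_{ii}\le1$. Thus $Q_{ij}=\langle v_i,v_j\rangle$ for real vectors of norm at most one. As in Ref. [6], the goal is to find classical vectors satisfying

$$
\max_{i,j}\,|\mathbf z_i^T\mathbf z_j-Q_{ij}|\le\epsilon,\qquad 0<\epsilon<1. \tag{1}
$$

We allow one- and two-qubit gates between any qubits, measurements, and a classical computer that chooses the next circuit. There is no quantum random access memory.

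Throughout, **$\widetilde O$ hides a polynomial in both $\log M$ and $1/\epsilon$**. A quantity is *negligible* if it is at most $(\epsilon/M)^c$, where the constant $c$ can be made as large as needed.

### B. Issues of the existing constructions

**Issue regarding the dimension.** DQF, RQF and randomized-measurement estimators [18] measure each data state by itself. Even for two states and small constant error, estimating $\mathrm{Tr}(\rho\rho')$ by local operations and classical communication requires $\Omega(2^{n/2})$ copies [9]. Related limits hold for dimension reduction applied to one copy at a time [19].

**Issue regarding the number of pairs.** Swap tests are efficient in $n$, but each concerns a single entry. The Nyström method [20] reads only a few columns. It cannot ensure (1) in general, because it misses a pair of identical states that are orthogonal to every selected state.

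## III. Quantum kernels with a comparison circuit

**Definition 1.** A *comparison circuit* for $Q$ with bias $\tau$ is a Hermitian unitary $C$ on two $n$-qubit registers such that

$$
\mu_{ij}:=\mathrm{Tr}\big(C\,\rho_i\otimes\rho_j\big)
\quad\text{satisfies}\quad |\mu_{ij}-Q_{ij}|\le\tau\quad\text{for all }i,j.
$$

Its size $G\ge n$ is an upper bound on the number of gates in controlled-$C$.

Ancillas are counted as part of $\rho_i$. We may assume $\mu_{ij}=\mu_{ji}$, since an ancilla in the state $|+\rangle$ can choose the order of the arguments without increasing the bias.

### A. Inner product kernels

For $Q_{ij}=\mathrm{Tr}(\rho_i\rho_j)$, the swap operator has bias zero. This covers the fidelity kernel and an RDM of any size. For a convex combination of RDM kernels with weights $\alpha_k$, append the state $\sum_k\sqrt{\alpha_k}|k\rangle$ and let it select the subsystem to be swapped.

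### B. Distance kernels and other kernels

Suppose a circuit estimates $Q_{ij}$ within $\tau$, with probability $1-\tau$, from $t$ copies of each state. Regard $t$ copies and the workspace as one register. Clip the estimate to $[-1,1]$ and output a random sign with that mean. If $U$ is the unitary form of this procedure, then $C=U^\dagger ZU$ has bias $O(\tau)$.

Three kinds of swap test estimate $\|\rho-\rho'\|_{\rm HS}^2$. Hence positive semidefinite distance kernels with a Lipschitz profile, including the Gaussian kernel, are covered with $t$ independent of the dimension. So is any bounded positive semidefinite kernel on classical data that a quantum computer can evaluate.

## IV. Feature representation

### A. Joint quantum features

**Theorem 1.** *Let $Q$ be positive semidefinite with $Q_{ii}\le1$. Suppose it has a comparison circuit of size $G$ and bias at most $10^{-6}\epsilon^2$. There is an algorithm that outputs $\mathbf z_1,\dots,\mathbf z_M\in\mathbb R^D$, with $D=O(\epsilon^{-2}\log M)$, satisfying (1) with probability at least $1-1/M$. It uses*

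- *$\widetilde O(1)$ copies of each $\rho_i$,*
- *$\widetilde O(M^{3/2}G)$ gates and classical operations, and*
- *$\widetilde O(Mn)$ qubits.*

We call these vectors *joint quantum features* (JQF). For inner product kernels, the large registers need to be handled only a nearly linear number of times.

**Corollary 1.** *For $Q_{ij}=\mathrm{Tr}(\rho_i\rho_j)$, the number of gates and classical operations can be reduced to $\widetilde O(Mn+M^{3/2})$.*

The features also retain every model of bounded norm, at every data point.

**Corollary 2.** *Suppose (1) holds. For each $v$ with $\|v\|\le1$, there is $\mathbf u\in\mathbb R^D$ with $\|\mathbf u\|\le\sqrt5$ and $|\mathbf u^T\mathbf z_i-\langle v,v_i\rangle|\le2\sqrt\epsilon$ for all $i$.*

For the inner product kernel, these models are $\mathrm{Tr}(O\rho_i)$ with $\|O\|_{\rm HS}\le1$. The three statements are proved in Appendix C.

### B. Parallel search on shared copies

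The algorithm keeps a classical prediction of $Q$ and repeatedly finds many wrong entries at once.

**Definition 2.** A *list* consists of $m\le2M$ items. Each item names a data state, with repetition allowed, and carries a classical record of $\widetilde O(1)$ bits. A *prediction rule* is a symmetric classical circuit of size $\widetilde O(1)$. Given two records, it either declares the pair inadmissible or returns a number $P_{ij}$. Pairs $(i,i)$ are inadmissible.

We index $Q$ and $\mu$ by items in the obvious way. Given $\theta\ge0$ and $\kappa>0$, a pair is

- *silent* if it is inadmissible or $|\mu_{ij}-P_{ij}|\le\theta$,
- *marked* if it is admissible and $|\mu_{ij}-P_{ij}|>\theta+\kappa$,
- *borderline* otherwise.

The quantum part of the construction rests on the next theorem.

**Theorem 2.** *Let $L$ and $1/\kappa$ be $\widetilde O(1)$. Suppose every connected component of the graph of non-silent pairs has at most $L$ items. Using $\widetilde O(1)$ copies per item and $\widetilde O(M^{3/2}G)$ gates, one can output an index $J_i$ for every item with the following property. Whenever a marked pair $\{i,j\}$ is an entire component,*

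$$
\mathrm{Prob}[J_i=j\text{ and }J_j=i]\ge\tfrac12 .
$$

The proof is in Appendix A. Every item runs a Grover search for a partner, and a sorting network serves all searches together, as in Ref. [21].

The difficulty is that the database consists of a few fragile copies, which are reused for $\sqrt M$ rounds. Borderline tests disturb them, and a disturbed item may then look marked to every search. We perform all tests before undoing any, and undo them in reverse order. A full round then acts on the copies of a component with strength only $\widetilde O(M^{-1/2})$, so the accumulated damage is $\widetilde O(1)$. We quantify damage by counting excitations, a method used for shadow tomography by Chen, O'Donnell, Pelecanos and Wright [22].

Random colouring removes the assumption on components.

**Theorem 3.** *Let $0<\delta<1$ with $1/\delta=\widetilde O(1)$, and let the bias be at most $\delta/10$. For any list and prediction rule, one can find a matching of admissible pairs, with signs $s_{ij}=\pm1$, such that*

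1. *$s_{ij}(Q_{ij}-P_{ij})\ge\delta$ for each matched pair;*
2. *$|Q_{ij}-P_{ij}|\le2\delta$ for each admissible pair of unmatched items.*

*This takes $\widetilde O(1)$ copies per item and $\widetilde O(M^{3/2}G)$ gates and classical operations. The failure probability is negligible.*

The proof is in Appendix B. Positive semidefiniteness enters only afterwards, where it ensures that $\widetilde O(1)$ matchings suffice to determine the features.

### C. Optimality of the exponent

**Theorem 4.** *Let $M$ be even and $\epsilon<1/2$. An algorithm that accesses $C$ as a black box and achieves (1) with probability $2/3$ needs $\Omega(M^{3/2})$ calls in the worst case. This holds even with zero bias and known states. If each call is applied to fresh copies of a classically chosen pair, $\Omega(M^2)$ calls are needed.*

The proof is in Appendix D.

### D. Summary of the costs

The table treats the inner product kernel at fixed accuracy. It omits factors polynomial in $n$ and $\log M$.

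| Method | Copies of each state | Total time |
|---|---|---|
| Pairwise swap tests | $M$ | $M^2$ |
| DQF [6] | $\mathrm{poly}(N_{\mathbf q})$ | $M\,\mathrm{poly}(N_{\mathbf q})$ |
| Shadow tomography of all entries [11, 12] | $1$ | at least $M^2$ |
| JQF | $1$ | $M^{3/2}$ |

DQF remains preferable for small subsystems. JQF is subquadratic for subsystems of every size.

## V. Discussion

At fixed accuracy, the feature criterion of Ref. [6] is met on every finite data set by all efficiently comparable bounded positive semidefinite kernels, provided that the states may be measured jointly. The black-box cost of obtaining the features is $M^{3/2}$ up to logarithmic factors. All later use of them is classical.

The result has several limits. The polynomial in $1/\epsilon$ has large degree, and the algorithm needs a fault-tolerant device with $\widetilde O(Mn)$ qubits. The features depend on the data set, so test states must be included in the batch or processed in a new run with the training states. The guarantee is additive and does not repair a kernel whose informative entries are exponentially small. When an average error suffices, subsampling can be cheaper than enforcing (1).

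Two questions remain open. One is the optimal dependence on $\epsilon$. The other is whether the algebraic structure of the swap operator, which Theorem 4 does not address, permits an exponent below $3/2$.

## Appendix A: Proof of Theorem 2

### 1. The circuit

Let $N$ be the least power of two with $N\ge\max(m,2L,16)$. Each item has

- a *source block* and a *target block*, each holding $k$ copies of its state;
- an index register $J_i$ of dimension $N$;
- a flag qubit and a work register.

Indices above $m$ are inadmissible. The power of two $k$ and a sample size $r$ are chosen below.

For an admissible pair $(i,j)$, let $C_a$ denote $C$ applied to slot $a$ of the source block of $i$ and slot $a$ of the target block of $j$. The operators $C_1,\dots,C_k$ commute.

Define a unitary $V_{ij}$ as follows. In the work register of $i$, prepare $r$ slot numbers, each in uniform superposition. For each slot number $a$, record the eigenvalue of $C_a$ by a Hadamard test. The *verdict* is one if the mean of the recorded signs differs from $P_{ij}$ by more than $\theta+\kappa/2$.

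The test $\mathcal T_{ij}$ applies $V_{ij}$, flips the flag of $i$ if the verdict is one, and applies $V_{ij}^\dagger$. It is Hermitian and unitary. For inadmissible pairs put $\mathcal T_{ij}=I$. Set

$$
\mathcal T_i=\sum_j|j\rangle\langle j|_{J_i}\otimes\mathcal T_{ij},
\qquad \mathcal A=\mathcal T_m\cdots\mathcal T_1 .
$$

Let $|u\rangle$ be the uniform index state. On the index, flag and work registers of $i$, let $R_i=2|u,0,0\rangle\langle u,0,0|-I$. Put $R=\bigotimes_iR_i$, and let $Z$ apply Pauli $Z$ to every flag. Starting from $|u,0,0\rangle$ for each item, apply

$$
(\mathcal AR\mathcal A^\dagger Z)^{t_*}\mathcal A,
\qquad t_*=\left\lfloor\frac{\pi}{4\arcsin N^{-1/2}}\right\rfloor\le\sqrt N, \tag{A1}
$$

and measure the indices.

We implement $\mathcal A$ under a load limit $\Lambda$. Form $2m$ packets of equal format. The source packet of $i$ contains its source block, record, flag and work register, and has key $(J_i,i)$. The target packet of $j$ contains its target block and record, and has key $(j,0)$.

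Sort the packets with a reversible network of $O(m\log^2m)$ comparators, keeping the comparison bits. Each target is now followed by its requesters in increasing order. For $d=1,\dots,\Lambda$ and every position $p$, apply the test to positions $p$ and $p+d$, conditioned on their holding a target and one of its requesters. Only the flag flip needs this control. Then reverse the sort. The tests leave the keys unchanged, so the comparison bits are erased.

Call the resulting unitary $\mathcal A'$. Tests with different sources and different targets commute. Hence $\mathcal A'=\mathcal A$ on the invariant subspace where no target has more than $\Lambda$ requesters.

A slot is selected by controlled swaps inside its block. If $k,r,\Lambda=\widetilde O(1)$, then $\mathcal A'$ costs $\widetilde O(mG)$ gates, and (A1) costs $\widetilde O(M^{3/2}G)$.

### 2. The ideal circuit

For the analysis, replace each silent test by the identity and each marked test by a flag flip. Leave borderline tests unchanged and impose no load limit. Hats denote operators of this ideal circuit. It has three properties.

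First, it factorizes over the components of the non-silent graph. On a component consisting of one marked pair, it performs two exact Grover searches. Each succeeds with probability at least $1-1/N$ [23].

Second, between tests, the work register of $i$ is zero unless $J_i$ is a borderline partner of $i$. Indeed, this subspace contains $|u,0,0\rangle$ and is preserved by $R_i$, by $Z$ and by every ideal test.

Third, the loads are small. The state is invariant under permutations of those values of $J_i$ that lie outside the component of $i$. Each such value therefore has probability at most $1/(N-L)\le2/N$.

Fix a target $j$. For the components not containing $j$, the events that they contain a requester of $j$ are independent, and their probabilities sum to at most two. The probability that at least $s$ of them occur is at most $2^s/s!$. Taking $s=O(\log(M/\epsilon))$ and $\Lambda=L(s+1)$ makes overload negligible at every step.

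### 3. The ideal circuit creates few excitations

Purify each copy of $\rho_i$ to $|\psi_i\rangle$, with its own inaccessible reference system. The *excitation number* of a set of copies is the sum of their projectors $I-|\psi_i\rangle\langle\psi_i|$. It is initially zero.

Conditioned on its slot number, a Hadamard test acts on only two copies. It therefore raises the excitation number by at most two. A test raises it by at most $4r$, and the restriction of $\widehat{\mathcal A}$ to one component raises it by at most $4rL$.

Fix a component and restrict all operators to it. Let $|u'\rangle$ be uniform over the indices outside the component. Define $R'_i$ and $R'$ using $u'$ in place of $u$. Then

$$
\|R_i-R'_i\|\le2\sqrt{L/N},\qquad \|R-R'\|\le2L^{3/2}/\sqrt N .
$$

The operator $\widehat{\mathcal T}_i$ is the identity on indices outside the component, so it commutes with $R'_i$. It commutes with the other $R'_{i'}$ because they act on different registers. Thus $R'$ commutes with $\widehat{\mathcal A}$, and

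$$
\widehat{\mathcal A}R\widehat{\mathcal A}^\dagger Z=R'Z+\mathcal E,
\qquad
\mathcal E=\widehat{\mathcal A}(R-R')\widehat{\mathcal A}^\dagger Z. \tag{A2}
$$

The unitary $R'Z$ does not act on the copies. The operator $\mathcal E$ has norm at most $2L^{3/2}/\sqrt N$ and raises the excitation number by at most $8rL$.

Expand the $t$-th power of (A2), where $t\le\sqrt N$. The terms with exactly $p$ factors of $\mathcal E$ have total norm at most

$$
\binom tp\|\mathcal E\|^p\le\frac{(2L^{3/2})^p}{p!}\le2^{-p}
\qquad\text{for }p\ge11L^{3/2}.
$$

Choose an integer $p_0=11L^{3/2}+O(\log(M/\epsilon))$ with $p_0\ge11L^{3/2}$ and $2^{-p_0}$ negligible. Put

$$
E=8rL(p_0+2).
$$

The added two accounts for the initial $\widehat{\mathcal A}$ and an incomplete round. It follows that, between any two tests, the part of the ideal state with more than $E$ excitations in this component has norm at most $2^{-p_0}$.

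### 4. Few excitations do not mislead a test

Consider an admissible pair $(i,j)$ that is silent or marked. Let $|\phi\rangle$ be a unit vector in which the work register of $i$ is zero and the two tested blocks hold at most $2E$ excitations. We use the standard tail argument for almost-product states [24].

Write $|\phi\rangle=\sum_S|\phi_S\rangle$, where $S$ is the set of slots in which at least one of the two copies is excited. The terms are orthogonal, and there are at most $(k+1)^{2E}$ of them. In $|\phi_S\rangle$, the outcomes of $C_a$ for $a\notin S$ are independent signs with mean $\mu_{ij}$.

Let $\Pi$ project onto the event $|k^{-1}\sum_aC_a-\mu_{ij}|\ge\kappa/4$. If $k\ge32E/\kappa$, the slots in $S$ contribute at most $\kappa/8$ to this deviation. Hoeffding's inequality gives $\|\Pi\phi_S\|^2\le2e^{-k\kappa^2/128}\|\phi_S\|^2$. By the Cauchy–Schwarz inequality,

$$
\|\Pi\phi\|^2\le2(k+1)^{2E}e^{-k\kappa^2/128}.
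$$

In a joint eigenbasis of the $C_a$, the unitary $V_{ij}$ samples $r$ eigenvalues with replacement. The probability of a wrong verdict is therefore at most

$$
p_{\rm err}=2(k+1)^{2E}e^{-k\kappa^2/128}+2e^{-r\kappa^2/32}.
$$

The real and ideal tests differ only on that event, so

$$
\|(\mathcal T_{ij}-\widehat{\mathcal T}_{ij})\phi\|\le2\sqrt{p_{\rm err}}. \tag{A3}
$$

First choose $r=O(\kappa^{-2}\log(M/\epsilon))$. This fixes $E=\widetilde O(1)$ independently of $k$. Then choose $k=\widetilde O(1)$ large enough that $k\ge32E/\kappa$ and $p_{\rm err}$ is negligible.

### 5. Comparison of the circuits

For unitaries $U_s$ and $\widehat U_s$,

$$
\|(U_b\cdots U_1-\widehat U_b\cdots\widehat U_1)\Psi\|
\le\sum_{s=1}^b\|(U_s-\widehat U_s)\widehat U_{s-1}\cdots\widehat U_1\Psi\|.
$$

Thus errors need to be evaluated only on states of the ideal circuit.

On those states, replacing $\mathcal A'$ by $\mathcal A$ has negligible effect, by the load bound. The same holds for their adjoints.

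To replace $\mathcal T_i$ by $\widehat{\mathcal T}_i$, consider each value $j$ of its index. Borderline and inadmissible values cause no error. For the other values the work register is zero. Projecting onto at most $E$ excitations in each of the components of $i$ and $j$ changes the vector by at most $2\cdot2^{-p_0}$ and keeps that register zero. By (A3), the error for $\mathcal T_i$ is at most $m(4\cdot2^{-p_0}+2\sqrt{p_{\rm err}})$.

There are $(2t_*+1)m$ such replacements, so the final states differ negligibly. The success probability is at least $1-2/N$ minus a negligible term, which exceeds $1/2$. ∎

## Appendix B: Proof of Theorem 3

We reduce degrees by random partitioning, a technique from parallel matching algorithms [25]. The threshold is raised slightly in each phase.

Put $h=\lceil\log_2m\rceil+1$ and

$$
\theta_t=(1.3+0.6\,t/h)\delta,\qquad\Delta_t=2^{h-1-t},\qquad t=0,\dots,h.
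$$

Let $\mathcal G_t$ be the graph of admissible pairs of currently unmatched items with $|\mu_{ij}-P_{ij}|>\theta_t$. We maintain that $\mathcal G_t$ has maximum degree at most $\Delta_t$ when phase $t$ begins. This holds for $t=0$.

Phase $t<h$ consists of $O(\log(M/\epsilon))$ trials, each with fresh copies. Write $\Delta=\Delta_t$. A trial has three steps.

1. Give each unmatched item an independent uniform colour out of $8\Delta$. Declare pairs of different colours inadmissible.
2. Apply Theorem 2 to the unmatched items, with $\theta=\theta_t$, $\kappa=0.6\delta/h$ and $L=O(\log(M/\epsilon))$.
3. For each admissible pair with $J_i=j$ and $J_j=i$, estimate $\mu_{ij}$ within $\delta/20$ from fresh copies. If the estimate differs from $P_{ij}$ by at least $1.25\delta$, match the pair and record the sign of the difference.

The pairs in step 3 are disjoint, so each item supplies $\widetilde O(1)$ copies. Except with negligible probability, every accepted pair satisfies $s_{ij}(\mu_{ij}-P_{ij})\ge1.2\delta$, and every proposed edge of $\mathcal G_0$ is accepted. The bias bound then gives property 1.

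We next check the hypothesis of Theorem 2. The non-silent pairs are the monochromatic edges of $\mathcal G_t$. This graph has at most $(4\Delta)^L$ trees with $L$ edges rooted at a given item. Each is monochromatic with probability $(8\Delta)^{-L}$. Hence a component of more than $L$ items occurs with probability at most $m2^{-L}$, which is negligible.

Suppose an item $i$ has more than $\Delta/2$ neighbours in $\mathcal G_{t+1}$. For each such neighbour $j$, consider the event that $j$ has the colour of $i$ and no other $\mathcal G_t$-neighbour of either item does. Its probability is at least

$$
\frac1{8\Delta}\left(1-\frac{2\Delta}{8\Delta}\right)=\frac3{32\Delta}.
$$

These events are disjoint, and each makes $\{i,j\}$ a component consisting of one marked pair. The trial therefore matches $i$ with probability at least $3/128$ minus a negligible term.

Degrees only decrease. After the phase, except with negligible probability, no unmatched item has more than $\Delta/2$ neighbours in $\mathcal G_{t+1}$. This proves the invariant.

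Finally, $\Delta_h=1/2$, so $\mathcal G_h$ is empty. Since $\theta_h=1.9\delta$, property 2 follows. There are $\widetilde O(1)$ trials in total. ∎

## Appendix C: Proof of Theorem 1 and its corollaries

We use the following form of the Johnson–Lindenstrauss lemma [26]. Given $m$ vectors and $\xi,\beta\in(0,1)$, a normalized random sign projection to dimension $O(\xi^{-2}\log(2m/\beta))$ preserves every inner product $\langle x,y\rangle$ within $\xi\|x\|\|y\|$, with probability at least $1-\beta$.

Below we condition on the success of all steps whose failure probability is negligible.

### 1. Features for most items

The first lemma uses matrix exponentiated gradient updates [27], with the exponential sketched as in Ref. [28].

**Lemma 1.** *Let $\delta,\gamma\in(0,1)$ have inverses $\widetilde O(1)$, and let the bias be at most $\delta/10$. For any list of $m$ items, one can find vectors $\mathbf z_i$ of dimension $\widetilde O(1)$ and a set $B$ with $|B|\le\gamma m$ such that*

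$$
|\mathbf z_i^T\mathbf z_j-Q_{ij}|\le2\delta\qquad\text{for all }i,j\notin B,
$$

*including $i=j$. The cost is that of $\widetilde O(1)$ applications of Theorem 3.*

*Proof.* From fresh pairs of copies, obtain $q_i$ with $|q_i-Q_{ii}|\le\delta/5$. Start with the $m\times m$ matrix $A=0$.

In each round put $X=e^A$. Randomly project the rows of $e^{A/2}$ to obtain vectors with

$$
|\mathbf z_i^T\mathbf z_j-X_{ij}|\le\frac\delta{20}\sqrt{X_{ii}X_{jj}}.
$$

Let $S$ contain the items with $|q_i-\|\mathbf z_i\|^2|>1.5\delta$, and let $s_{ii}$ be the sign of $q_i-\|\mathbf z_i\|^2$. Outside $S$, the diagonal error is at most $1.7\delta$, and $X_{ii}\le3$.

Apply Theorem 3 to the items outside $S$, with $P_{ij}=\mathbf z_i^T\mathbf z_j$. Let $B$ be the union of $S$ and the matched items. If $|B|\le\gamma m$, stop. The conclusion then holds.

Otherwise, let $i'$ denote the partner of $i\in B$, with $i'=i$ on $S$. We claim that

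$$
g_i:=s_{ii'}(Q_{ii'}-X_{ii'})\ge\max\{\delta/2,\ \delta X_{ii}/6\}. \tag{C1}
$$

If $X_{ii}\le3$, then also $X_{i'i'}\le3$. The signed discrepancy from $\mathbf z_i^T\mathbf z_{i'}$ is at least $\delta$, and the projection error is at most $3\delta/20$. If $X_{ii}>3$, then $i\in S$ and $s_{ii}=-1$, so $g_i\ge X_{ii}-1$. Both cases give (C1).

Let $Y$ have entries $Y_{ii'}=s_{ii'}$ for $i\in B$, and zeros elsewhere. It is symmetric, and $Y^2$ is the coordinate projector onto $B$. Replace $A$ by $A+\eta Y$, where $\eta=\delta/12$.

Consider the potential $\Phi(A)=\mathrm{Tr}\,e^A-\mathrm{Tr}(QA)$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$
\Phi(A+\eta Y)-\Phi(A)
\le\sum_{i\in B}(-\eta g_i+\eta^2X_{ii})
\le-\frac\eta2\sum_{i\in B}g_i
\le-\frac{\delta^2\gamma m}{48}.
$$

Initially $\Phi=m$. Since $Q\succeq0$ and $\mathrm{Tr}\,Q\le m$, Klein's inequality gives

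$$
\Phi(A)\ge\mathrm{Tr}\,Q-\mathrm{Tr}(Q\ln Q)\ge-m\ln m .
$$

There are therefore at most $48(1+\ln m)/(\gamma\delta^2)$ updates.

In particular, $A$ has norm $\widetilde O(1)$ and $\widetilde O(1)$ nonzero entries per row. The product of $e^{A/2}$ with the projection matrix can be computed from $\widetilde O(1)$ Taylor terms at $\widetilde O(1)$ bits of precision. This takes $\widetilde O(m)$ operations, and $X$ is never formed. ∎

### 2. Extension to the remaining items

The next lemma is the perceptron argument with approximate features.

**Lemma 2.** *Suppose $|\mathbf z_j^T\mathbf z_l-Q_{jl}|\le\delta^2/4$ for all $j,l$ in a set $H$, and let $\|v\|\le1$. Start from $\mathbf u=0$. Allow the update $\mathbf u\leftarrow\mathbf u+s\delta\mathbf z_j/2$ whenever $j\in H$ and $s=\pm1$ satisfy*

$$
s(\langle v,v_j\rangle-\mathbf u^T\mathbf z_j)\ge\delta.
$$

*Then at most $4/\delta^2$ updates occur, and $\|\mathbf u\|^2\le5$ throughout.*

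*Proof.* Let $w$ be the combination of the $v_j$ with the same coefficients as $\mathbf u$. After $t\le4/\delta^2$ updates,

$$
|\mathbf u^T\mathbf z_j-\langle w,v_j\rangle|\le t\delta^3/8\le\delta/2 .
$$

A further update thus has $s\langle v-w,v_j\rangle\ge\delta/2$. It lowers $\|v-w\|^2$ by at least $\delta^2/4$. This quantity starts at most one, so induction gives the bound on the number of updates.

Also $\|w\|\le2$. Hence $\|\mathbf u\|^2\le4+(t\delta/2)^2\delta^2/4\le5$. ∎

Fix $\delta=\epsilon/100$. We now construct short classical records that determine every entry of $Q$ within $2\delta$. Begin with $V=\{1,\dots,M\}$ and repeat the following level until $V$ is empty.

Apply Lemma 1 to $V$ with accuracy parameter $\delta^2/8$ and $\gamma=\delta^2/16$. This is allowed because $10^{-6}\epsilon^2\le\delta^2/80$. Put $H=V\setminus B$. Set $\mathbf u_i=\mathbf z_i$ on $H$ and $\mathbf u_i=0$ on $B$, and call the items of $B$ *active*.

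While active items remain, apply Theorem 3 with parameter $\delta$. The admissible pairs consist of an active item $i$ and an item $j\in H$, and the prediction is $\mathbf u_i^T\mathbf z_j$.

- If $i$ is matched to $j$, update $\mathbf u_i$ as in Lemma 2 with $v=v_i$, and remove $j$ from $H$.
- If $i$ is unmatched, deactivate it. Its predictions are accurate within $2\delta$ on everything that remains in $H$.

By Lemma 2, there are at most $4/\delta^2+1$ rounds. The set $H$ loses at most $4|B|/\delta^2\le|V|/4$ items. At the end, $|H|\ge|V|/2$ and

$$
|\mathbf u_i^T\mathbf u_j-Q_{ij}|\le2\delta\qquad(i\in V,\ j\in H). \tag{C2}
$$

Replace $V$ by $V\setminus H$. There are at most $\log_2M+1$ levels.

The record of item $i$ contains the level at which it left $V$ and its vectors $\mathbf u_i$ up to that level. Given two records, take the inner product at the earlier of their two exit levels. By (C2), this estimates $Q_{ij}$ within $2\delta$, also when $i=j$.

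So far each state has appeared in $\widetilde O(1)$ lists, at most once in each. No further copies of the data are used.

### 3. A single feature map

Regard the records as computational basis states. By Section III B, the estimate just described gives them a comparison circuit for the same matrix $Q$, with size $\widetilde O(1)$ and bias at most $3\delta$. These states can be duplicated freely, so we can use iterative reweighting [29].

Start with weights $\omega_i=1$ and perform $b=\lceil\delta^{-1}\log_2M\rceil$ rounds. In each round, list the record of $i$ exactly $\lceil M\omega_i/\sum_j\omega_j\rceil$ times. The list has at most $2M$ items. Apply Lemma 1 with accuracy parameter $30\delta$ and $\gamma=\delta$.

If some duplicate of $i$ lies outside $B$, assign its vector to $i$. Otherwise, say that $i$ *fails*, assign it the zero vector, and double its weight.

The failing indices carry at most a fraction $|B|/M\le2\delta$ of the weight. If $i$ fails $b_i$ times, then

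$$
2^{b_i}\le M(1+2\delta)^b,\qquad\text{so}\qquad b_i\le4\delta b .
$$

Concatenate the $b$ vectors of each index and divide by $\sqrt b$. For any pair, at most $8\delta b$ rounds involve a failure, and each of these has error at most one. The other rounds have error at most $60\delta$. The total error is thus at most $68\delta=0.68\epsilon$.

The concatenated vectors have squared norm at most two. A final random projection with $\xi=\epsilon/10$ and $\beta=1/(2M)$ adds error at most $0.2\epsilon$ and gives $D=O(\epsilon^{-2}\log M)$.

The whole procedure makes $\widetilde O(1)$ calls to Theorem 3, each on $\widetilde O(Mn)$ qubits. A union bound over the failure events completes the proof of Theorem 1. ∎

### 4. Proof of the corollaries

For Corollary 1, let $C$ be the swap operator. The circuit of Appendix A then acts on its $\nu=2mk$ data registers only through controlled swaps. We replace these registers by short ones, using sorting by random keys as in Ref. [30].

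Prepare $\nu$ key registers of $O(\log(M/\epsilon))$ qubits in uniform superposition. The keys are distinct except with negligible probability. For a tuple $x$ of distinct keys, let $W_x$ move each data register to the rank of its key.

We implement $W_x$ by sorting the keys together with the data, and then reversing the sort on the keys alone. This erases the comparison bits and costs $\widetilde O(Mn)$ gates. Up to negligible error, it realizes the isometry

$$
\mathcal K|\phi\rangle\ \propto\sum_{x\text{ distinct}}|x\rangle\otimes W_x|\phi\rangle .
$$

For a transposition $\sigma$ we have $W_x\,\mathrm{SWAP}_\sigma=W_{\sigma x}$. Therefore

$$
\mathcal K\,\mathrm{SWAP}^{\rm data}_\sigma=\mathrm{SWAP}^{\rm keys}_\sigma\,\mathcal K .
$$

We may thus discard the data and run the search with the key registers in their place. The outcome distribution changes negligibly, and the search costs $\widetilde O(M^{3/2})$ gates. All direct estimates from fresh copies cost $\widetilde O(Mn)$ in total. This proves Corollary 1.

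For Corollary 2, apply Lemma 2 with $\delta=2\sqrt\epsilon$ and $H=\{1,\dots,M\}$, and update until no update is allowed. ∎

## Appendix D: Proof of Theorem 4

We use the following adversary bounds. Suppose two sets of Boolean inputs must be distinguished, and a relation between them gives each input exactly $d$ partners. Let $l(x,p)$ count the partners that differ from $x$ at position $p$. The bounded-error quantum [31] and randomized [32] query complexities are, respectively,

$$
\Omega\!\left(\frac{d}{\max\sqrt{l(x,p)\,l(y,p)}}\right)
\quad\text{and}\quad
\Omega\!\left(\frac{d}{\max\min\{l(x,p),l(y,p)\}}\right).
$$

The maxima run over related inputs $x,y$ and positions $p$ where they differ.

Let $M=2m$. For an $m\times m$ permutation matrix $P_\pi$, set

$$
Q=\begin{pmatrix}I&P_\pi\\P_\pi^T&I\end{pmatrix}\succeq0.
$$

Take $\rho_i=|i\rangle\langle i|\otimes|+\rangle\langle+|$. Let $C$ multiply $|i,a\rangle|j,a'\rangle$ by $(-1)^{a(1-Q_{ij})}$. This is a comparison circuit with zero bias. A controlled call is simulated by $O(1)$ queries to $P_\pi$, and the queries are classical when the pair is chosen classically.

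Features with error below $1/2$ determine $\pi$, and hence its parity. Relate even and odd permutations that differ by a transposition, so that $d=m(m-1)/2$. An entry equal to one is changed by $m-1$ transpositions. An entry equal to zero is changed by exactly one. The two bounds become $\Omega(m^{3/2})$ and $\Omega(m^2)$. ∎

## References

[1] V. Havlíček et al., Nature **567**, 209 (2019).

[2] M. Schuld, *Supervised quantum machine learning models are kernel methods*, arXiv:2101.11020.

[3] Y. Liu, S. Arunachalam and K. Temme, Nature Physics **17**, 1013 (2021).

[4] G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner, *The complexity of quantum support vector machines*, arXiv:2203.00031.

[5] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert and M. J. Kramer, *Optimal algorithmic complexity of inference in quantum kernel methods*, arXiv:2604.15214.

[6] K. Nakaji, H. Tezuka and N. Yamamoto, *Deterministic and random features for large-scale quantum kernel machine*, arXiv:2209.01958.

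[7] H.-Y. Huang et al., Nature Communications **12**, 2631 (2021).

[8] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS (2007).

[9] A. Anshu, Z. Landau and Y. Liu, *Distributed quantum inner product estimation*, STOC (2022).

[10] S. Aaronson, *Shadow tomography of quantum states*, STOC (2018).

[11] F. G. Jeronimo, Q. Huang and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[12] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.

[13] *The One and the Many: Polynomial-Time Shadow Tomography*, arXiv:2612.32995.

[14] F. G. S. L. Brandão et al., *Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning*, ICALP (2019).

[15] E. Hazan, S. Kale and S. Shalev-Shwartz, *Near-optimal algorithms for online matrix prediction*, COLT (2012).

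[16] R. Kothari, *An optimal quantum algorithm for the oracle identification problem*, STACS (2014).

[17] C. Y.-Y. Lin and H.-H. Lin, *Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester*, Theory of Computing **12** (2016).

[18] T. Haug, C. N. Self and M. S. Kim, Machine Learning: Science and Technology **4**, 015005 (2023).

[19] A. W. Harrow, A. Montanaro and A. J. Short, *Limitations on quantum dimensionality reduction*, arXiv:1012.2262.

[20] C. Williams and M. Seeger, *Using the Nyström method to speed up kernel machines*, NIPS (2000).

[21] R. Beals et al., *Efficient distributed quantum computing*, Proc. R. Soc. A **469**, 20120686 (2013).

[22] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, *Online shadow tomography matching the classical bounds*, arXiv:2607.29686.

[23] G. Brassard, P. Høyer, M. Mosca and A. Tapp, *Quantum amplitude amplification and estimation*, Contemp. Math. **305**, 53 (2002).

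[24] R. Renner, Nature Physics **3**, 645 (2007).

[25] A. Czumaj et al., *Round compression for parallel matching algorithms*, STOC (2018).

[26] D. Achlioptas, J. Comput. Syst. Sci. **66**, 671 (2003).

[27] K. Tsuda, G. Rätsch and M. K. Warmuth, J. Mach. Learn. Res. **6**, 995 (2005).

[28] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, STOC (2007).

[29] K. L. Clarkson, J. ACM **42**, 488 (1995).

[30] D. W. Berry et al., npj Quantum Information **4**, 22 (2018).

[31] A. Ambainis, *Quantum lower bounds by quantum arguments*, J. Comput. Syst. Sci. **64**, 750 (2002).

[32] S. Aaronson, *Lower bounds for local search by quantum arguments*, SIAM J. Comput. **35**, 804 (2006).
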